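# Near-Ideal Adaptation in Polynomial Time for Wavelet Additive and ANOVA Models With a Fixed Number of Covariates on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

Least squares with a nonconvex penalty satisfies an oracle inequality on every design, but the guarantee concerns the global minimizer, for which no efficient algorithm is known. We show that a comparable guarantee is attainable in polynomial time whenever each row of the design matrix has a bounded number of nonzero entries. The noise is Gaussian with known variance σ², and the entries of the matrix are bounded by one. For every fixed γ > 0, the root mean squared error of the fitted values is at most the error of the best k-term approximation with polynomially bounded coefficients, plus a constant times $n^{\gamma}\sigma\sqrt{k+1}$. No condition is placed on the correlations between columns. The same bound follows for wavelet additive and analysis of variance models with a fixed number of covariates, polynomial resolution, and arbitrary design points. On each such design, one estimator is minimax over all polynomially bounded solid orthosymmetric sets of coefficients, up to a factor $n^{\gamma}$ and an added σ². The proof divides the observations into a small number of layers, on each of which the design can be completed to a well-conditioned dictionary of localized vectors.

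KEY WORDS: Additive models; Computational complexity; Concurvity; Irregular designs; Oracle inequalities; Sparse regression; Wavelets.

## 1. INTRODUCTION

Wavelet thresholding is cheap to compute, and it does almost as well as an oracle that knows which coefficients matter (Donoho and Johnstone 1994). Both properties depend on orthogonality. Antoniadis and Fan (2001) proposed to keep the wavelet model when orthogonality is lost and to fit it by penalized least squares. They treated irregular designs in one variable. Their stated aim was to reach additive and analysis of variance (ANOVA) models, where they expected that fast algorithms would need new ideas. This article asks whether tractability and near-ideal risk can be kept together in those models, with no assumption on the design points.

Suppose that we observe

$$Y=f+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

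where $f\in\mathbb R^n$ lists the values of a regression function at the design points. Let the columns of the $n\times N$ matrix $A$ list the values of the basis functions. The penalized estimator minimizes

$$\tfrac12\|Y-A\theta\|^2+\sum_{j=1}^Np_\lambda(|\theta_j|).\tag{1.2}$$

Write $\|\theta\|_0$ for the number of nonzero coordinates. When the penalty is a suitable multiple of $\sigma^2\|\theta\|_0\log N$, the global minimizer satisfies, for every $A$,

$$\mathbb E\|A\hat\theta-f\|^2\le C\inf_\theta\{\|A\theta-f\|^2+\sigma^2(1+\|\theta\|_0\log N)\}\tag{1.3}$$

(Barron, Birgé, and Massart 1999; Birgé and Massart 2001). The open question is therefore computational.

The lasso attains (1.3) under restricted eigenvalue or compatibility conditions (Bickel, Ritov, and Tsybakov 2009), and it needs such a condition (Bellec 2018). Nonconvex additive penalties do not remove the difficulty. Zhang, Wainwright, and Jordan (2017) gave a design, with only two nonzero entries per row, on which they have local minima with a slow rate. For unrestricted matrices there is evidence that no efficient algorithm attains (1.3) (Zhang, Wainwright, and Jordan 2014; Buhai, Ding, and Tiegel 2024; Gupte, Vafa, and Vaikuntanathan 2024).

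Positive results use special structure. Dynamic programming applies to functions that are piecewise polynomial on a single dyadic partition (Donoho 1997). Kelner et al. (2021, 2023) treated Gaussian designs whose precision matrix has small treewidth, or whose covariance has few outlying eigenvalues. Zhang (2013) obtained a nearly minimax efficient estimator over an $\ell_1$ ball for every design.

For additive models, Sardy and Tseng (2004) and Haris, Simon, and Shojaie (2018) fitted wavelets with convex penalties, and the fast rates of the latter rest on lasso theory. Sadhanala and Tibshirani (2019) and Tan and Zhang (2019) obtained rates over given smoothness classes. Ferrere, Gamboa, and Loubes (2026) allowed dependent covariates under conditions on their density. To our knowledge, no polynomial-time estimator was known to satisfy (1.3) on all designs for two or more additive components, even with $\log N$ replaced by a small power of $n$.

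The obstacle is concurvity (Buja, Hastie, and Tibshirani 1989). Functions of different covariates may almost cancel at the design points, in many regions and at many scales. A sparse model can then have huge coefficients whose only trace is a faint signal spread over many observations.

We show that this obstacle can always be overcome when the rows of $A$ have a bounded number of nonzero entries. For each fixed $\gamma>0$, a polynomial-time estimator satisfies (1.3) with $n^\gamma$ in place of $\log N$, the infimum being over polynomially bounded coefficients. Wavelet models with a fixed number of covariates reduce to this case, with interactions of all orders included. The estimator returns fitted values at the design points. It does not minimize (1.2), and it does not return a sparse vector of wavelet coefficients.

The main step is a structure theorem. After passing to a fraction $n^{-\gamma}$ of the rows, every near-cancellation that matters is generated by a few vectors in each cell of a fixed family of partitions. Adding these vectors to the design produces a spectral gap that survives the deletion of outlying rows.

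Several tools are borrowed. Lemma 1 uses the random walk argument of Arora, Barak, and Steurer (2015), in the manner of an expander decomposition (Spielman and Teng 2004). Lemma 2 is an analogue of expander pruning (Saranurak and Wang 2019). Lemma 4 is a quantitative relative of the compactness argument of Breiman and Friedman (1985) and of approximate Hoeffding decompositions (Gur, Lifshitz, and Liu 2022). Removing rows of high leverage under a potential function follows Dunagan and Vempala (2004), and iterated trimming follows Bhatia, Jain, and Kar (2015). The idea of adapting a dictionary to an ill-conditioned design is due to Kelner et al. (2023).

Section 2 states the oracle inequalities and their consequences. Section 3 develops the structure theorem, and Section 4 builds the estimator. Section 5 discusses the scope of the results. Proofs are in the Appendixes.

## 2. ORACLE INEQUALITIES FOR ARBITRARY DESIGNS

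Throughout, σ is known and $\|\cdot\|$ is the Euclidean or operator norm. *Polynomial time* means polynomially many arithmetic operations, comparisons, Gaussian random numbers, singular value decompositions, and least squares fits over Euclidean or $\ell_1$ balls.

### 2.1 Designs With Sparse Rows

**Theorem 1.** Fix an integer $D\ge1$ and numbers $a,\gamma>0$. There are a constant $C=C(D,a,\gamma)$ and a randomized polynomial-time estimator $\hat f$ with the following property. If each row of $A$ has at most $D$ nonzero entries, all in $[-1,1]$, then for every $f\in\mathbb R^n$,

$$\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\le\inf_{\|\theta\|\le n^a\sigma}\Big\{\|A\theta-f\|+Cn^{\gamma}\sigma(1+\|\theta\|_0)^{1/2}\Big\}.\tag{2.1}$$

The columns may have very different norms and arbitrary correlations, and the model need not be correctly specified. The class includes paired comparisons and unbalanced layouts with a fixed number of factors. Some growing factor is unavoidable in (2.1), because $\sqrt{\log n}$ is needed when $A=I$.

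### 2.2 Wavelet Additive and ANOVA Models

Take a periodized orthonormal wavelet basis on $[0,1]$ whose generators are bounded and compactly supported. Keep the constant function and the wavelets of levels $0,\ldots,J-1$, and form all $d$-fold tensor products. Products with one nonconstant factor span the additive model, and the others are the interactions. Let $A$ contain the values of these products at points $t_1,\ldots,t_n\in[0,1]^d$.

**Theorem 2.** Fix the wavelet, the dimension $d$, and $a,\gamma>0$, and suppose that $2^J\le n^a$. There is a randomized polynomial-time estimator that satisfies (2.1) for this matrix, for all design points and all $f$. The constant depends only on the wavelet, $d$, $a$, and $\gamma$.

The points may repeat, cluster, leave gaps, or lie near curves and surfaces.

### 2.3 Sampling Properties

Let $A_j$ be the $j$th column of $A$, and define the ideal risk

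$$\mathcal R(\theta)=\sum_j\min(\theta_j^2\|A_j\|^2,\sigma^2).$$

A set $\Theta$ is *solid and orthosymmetric* if $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in\Theta$. Besov bodies and sparsity classes are examples. Convexity is not required.

**Theorem 3.** In the setting of Theorem 1 or Theorem 2, for each $\gamma>0$ there is a randomized polynomial-time estimator such that, whenever $f=A\theta$ and $\|\theta\|\le n^a\sigma$,

$$\mathbb E\|\hat f-f\|^2\le Cn^\gamma\{\sigma^2+\mathcal R(\theta)\}.\tag{2.2}$$

Moreover, for every solid orthosymmetric $\Theta\subset\{\|\theta\|\le n^a\sigma\}$, the same estimator satisfies

$$\sup_{\Theta}\mathbb E\|\hat f-A\theta\|^2\le Cn^\gamma\Big\{\sigma^2+\inf_{\tilde f}\sup_\Theta\mathbb E\|\tilde f-A\theta\|^2\Big\}.\tag{2.3}$$

The infimum is over all estimators for the given design.

Inequality (2.2) has the form of the bound that Antoniadis and Fan (2001, thm. 5) gave for one covariate. It involves the true coefficients, whereas theirs involves the coefficients of an interpolant.

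For rates, group the tensor coefficients into vectors $\theta_{\mathbf j}$ by their levels $\mathbf j=(j_1,\ldots,j_d)$, giving the constant function level zero. Put $|\mathbf j|=\sum_l j_l$.

**Corollary 1.** In Theorem 2, fix $\sigma$, $0<p\le\infty$, $r>1/p$, and $C_0$, and suppose also that $2^J\ge n^{1/(2r-2/p)}$. If the coefficients of the regression function satisfy $2^{|\mathbf j|(r+1/2-1/p)}\|\theta_{\mathbf j}\|_p\le C_0$ for all $\mathbf j$, then on every design

$$n^{-1}\mathbb E\|\hat f-f\|^2\le Cn^{-2r/(2r+1)+3\gamma}.$$

Apart from the choice of $J$, the estimator does not use $r$, $p$, or $C_0$.

## 3. REGULARIZATION OF THE DESIGN

From now on $n$ exceeds a constant. For smaller $n$, the estimator $Y$ satisfies (2.1).

Call a quantity *slow* if it is at most $\exp\{C(\log n)^{1-c}\}$. Here $C,c>0$ depend only on the fixed parameters and on the constants of slow quantities already introduced. Slow quantities are $n^{o(1)}$, and products of boundedly many are slow. If $\Gamma$ is slow, so is $\exp\{C(\log n\log\Gamma)^{1/2}\}$. The letter $\Gamma$ denotes a slow quantity that may change from line to line. All such bounds can be taken as explicit functions of $n$, available to the algorithms.

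For a set $Z$ of rows, $\|u\|_Z$ is the norm of the restriction of $u$ to $Z$.

### 3.1 Systems and Mixing Partitions

A *$(D,b)$-system* on a row set $X$ consists of partitions $\mathcal P_1,\ldots,\mathcal P_D$ of $X$ and a matrix with entries in $[-1,1]$. Each column is assigned to one cell of one partition and vanishes outside that cell. At most $b$ columns are assigned to any cell.

The matrix of Theorem 1 gives a $(D,1)$-system. Let $\mathcal P_l$ group the rows by the position of their $l$th nonzero entry, with rows that have no such entry as singletons. Split each column into at most $D$ columns accordingly. This multiplies $\|\theta\|_0$ and $\|\theta\|^2$ by at most $D$.

A *type* is a nonempty set $S\subset\{1,\ldots,D\}$. A *nested family* assigns to each type a partition $\mathcal P_S$ and a bound $s_S$ on its cell sizes. We require that $\mathcal P_T$ refine $\mathcal P_S$ and that $s_T\le s_S$ whenever $T\subset S$.

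Let $E_S$ have entry $1/s_S$ for two rows in the same cell of $\mathcal P_S$, and zero otherwise. Put $|u|_S=\langle u,E_Su\rangle^{1/2}$. The matrix $E_S$ is positive semidefinite with row sums at most one, so $\|E_Su\|\le|u|_S\le\|u\|$. When rows are deleted, we restrict the partitions and keep the numbers $s_S$.

The family is *mixing* if, for every $\eta$ with $1/\eta$ slow, there is a slow $F\ge1$ such that

$$|E_Tu|_{T'}\le F\,|u|_{T\cup T'}+\eta\|u\|\qquad\text{for all }u\ge0\text{ and all types }T,T'.\tag{3.1}$$

This must hold on the row set and on each of its subsets.

**Lemma 1.** Given partitions $\mathcal P_1,\ldots,\mathcal P_D$ of $X$, with $|X|\le n$, one can compute in polynomial time a set $X_0\subset X$ with $|X_0|\ge n^{-\gamma}|X|/2$ and a mixing family on it. The partition $\mathcal P_{\{l\}}$ is the restriction of $\mathcal P_l$, and each $\mathcal P_S$ has at most $\Gamma|X_0|/s_S$ cells.

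### 3.2 Closed Sets and Flat Dictionaries

Given $\delta>0$ and a set $Z$ of rows, call a cell $Q\in\mathcal P_S$ *heavy* if $|Q\cap Z|>\delta s_S$, and *light* otherwise. The set $Z$ is *δ-closed* if it contains every heavy cell.

Each set $R$ has a smallest δ-closed superset $\operatorname{cl}_\delta(R)$, found by adding heavy cells until none is missing. The union of a δ-closed set and a δ′-closed set is $(\delta+\delta')$-closed.

**Lemma 2.** For a mixing family and slow $1/\delta$, there is a slow $\Gamma$ such that $|\operatorname{cl}_\delta(R)|\le\Gamma|R|$ for all $R$.

A *flat dictionary* is a collection of matrices $\Phi_S$ with $\|\Phi_S\|^2\le2$, whose columns are each supported in one cell of $\mathcal P_S$. For some slow $b\ge3$, each cell carries at most $b$ columns, and their entries are at most $b/\sqrt{s_S}$ in absolute value. Write

$$L_S=\Phi_S\Phi_S^\top,\qquad \Psi_S=[\Phi_T]_{T\subset S},\qquad \Psi_S^-=[\Phi_T]_{T\subsetneq S}.$$

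Then $|L_S|\le b^3E_S$ entrywise, $\|\Psi_S\|^2\le2^{D+1}$, and $\Psi_S$ is block diagonal over $\mathcal P_S$.

Call a column heavy or light according to its cell. Let $\Psi$ consist of some of the blocks $\Phi_T$, and let $Z$ be δ-closed. Heavy columns vanish off $Z$. For $x$ supported on light columns,

$$\|\Psi x\|_Z\le\beta\|x\|,\qquad\beta=(2^Db^3\delta)^{1/2}.\tag{3.2}$$

This follows by bounding the Frobenius norm in each light cell.

A matrix has *gap* $(\omega,\kappa)$ if it has no singular value in that interval. We use polynomially small $\omega$ and constant $\kappa\le1$. Let $\Psi_Z$ be $\Psi$ with the rows in $Z$ set to zero.

**Lemma 3.** Let $Z$ be δ-closed, with $\beta\le\kappa/8$.

1. Let $x$ lie in the span of the right singular vectors of $\Psi_Z$ with values in $[8\omega,\kappa/8]$. Its projection on the span of the right singular vectors of $\Psi$ with values in $(\omega,\kappa)$ has norm at least $\|x\|/2$. In particular, if $\Psi$ has gap $(\omega,\kappa)$, then $\Psi_Z$ has gap $(8\omega,\kappa/8)$.

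2. Suppose that $\Psi$ has gap $(\omega,\kappa)$, and put $m=\lceil\log_2(1/\omega)\rceil$. For every $x$ one can compute $x'$ supported on light columns and $x''$ supported on heavy columns such that

$$\|x'\|\le\frac2\kappa\|\Psi x\|_{Z^c}+\frac{3m\omega}\kappa\|x\|,\qquad\|x''\|\le(m+1)\|x\|,\qquad\|\Psi(x-x'-x'')\|\le m\omega\|x\|.$$

### 3.3 Completing the Dictionary

The next lemma is the central step. Once concurvity has been removed within every proper subset of $S$, very little remains in $S$.

**Lemma 4.** Let the family be mixing and $|S|\ge2$. Suppose that the $\Phi_T$, $T\subsetneq S$, are flat and that each $\Psi_T$, $T\subsetneq S$, has gap $(\omega,\kappa)$. There are a constant $\kappa'>0$ and a slow $\nu$ such that, in each cell of $\mathcal P_S$, the matrix $\Psi_S^-$ has at most $\nu$ singular values in $(4^{D+1}\omega,\kappa')$.

We add the corresponding left singular vectors to the dictionary, after deleting a few rows to make them flat.

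**Theorem 4.** Fix $D$ and $a_0,\gamma>0$, and let $b$ be slow. From a $(D,b)$-system on $X$, with $|X|\le n$, one can compute in polynomial time a set $X_*\subset X$ with $|X_*|\ge n^{-\gamma}|X|/4$, a mixing family on $X_*$, and a flat dictionary, such that:

1. $\mathcal P_{\{l\}}$ is the restriction of $\mathcal P_l$, and $\Phi_{\{l\}}$ contains the columns assigned to $\mathcal P_l$, restricted to $X_*$ and divided by $(bs_{\{l\}})^{1/2}$;
2. every $\Psi_S$ has gap $(Cn^{-a_0},\kappa)$, for constants $C$ and $\kappa>0$.

All columns of the dictionary have norm at most one.

## 4. THE ESTIMATOR

### 4.1 Stable Compression

Repeated use of Theorem 4 divides all rows into layers. On each layer, trimmed least squares gives a sparse representation with controlled coefficients.

**Theorem 5.** Fix $D$ and $a,\gamma>0$, and let $b$ be slow. From a $(D,b)$-system $A$ on $n$ rows one can compute in polynomial time a $(2^D,b')$-system $\Phi$, with $b'$ slow and columns of norm at most one. There is also a polynomial-time map $(y,k,\rho)\mapsto x$ with the following property. If $k\ge1$ and some $\theta$ satisfies

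$$\|y-A\theta\|\le\rho,\qquad\|\theta\|_0\le k,\qquad\|\theta\|\le n^a\rho,$$

then

$$\|x\|_0\le n^\gamma k,\qquad\|x\|\le n^\gamma\|y\|,\qquad\|y-\Phi x\|\le n^\gamma\rho.\tag{4.1}$$

The middle bound does the work of a restricted eigenvalue condition. The new coefficients are controlled by the fitted values, however much cancellation there is in $A\theta$.

### 4.2 Alternating Projection and Compression

Regard the matrix of Theorem 1 as a $(D,1)$-system. Assume $\gamma\le1$ and put $P=n^\gamma$. Let $\Phi$ be the system that Theorem 5 produces from $A$. Let $\Phi'$ be the one that it produces from $[A,\Phi]$, with $a+10$ in place of $a$. Neither depends on $Y$.

1. Draw $\zeta\sim N(0,\sigma^2I_n)$, and put $Y'=Y+\zeta$ and $Y''=Y-\zeta$. These are independent, with noise variance $2\sigma^2$ (Nemirovski 2000).

2. Consider each power of two $k\le2n$ and each $\rho=2^l\sigma\sqrt k\le4\sigma\sqrt n$, $l\ge0$. Start with $g_0=0$ and $R_0=n^{a+1}\rho$. For $m=0,\ldots,\lceil\log n\rceil$:
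   - Let $\tilde g_m$ be the projection of $Y'$ on $g_m+\{\Phi'x:\|x\|_1\le2P^2\sqrt k\,R_m\}$.
   - Apply the map of Theorem 5 for $A$ to $(\tilde g_m,k,P^2\sqrt{\rho R_m})$, obtaining $x$. Put $g_{m+1}=\Phi x$ and $R_{m+1}=P^4\sqrt{\rho R_m}$.

   Keep the last $\tilde g_m$ as a candidate.

3. Add $Y'$ to the candidates, and let $\hat f$ be the candidate nearest to $Y''$.

The projection is a constrained lasso. It reduces the error but may lose sparsity. The compression restores sparsity at a smaller cost in error.

## 5. SCOPE AND OPEN QUESTIONS

The results settle the exponent of the prediction risk attainable in polynomial time in these models. The constants grow very quickly with $D$, $d$, and $1/\gamma$, and we make no claim of practical efficiency. The number of covariates must be fixed.

Three questions remain. Can $n^\gamma$ be replaced by a power of $\log n$? Can the polynomial bound on the coefficients be removed? Does the result extend to the generalized likelihoods that Antoniadis and Fan also had in view?

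## APPENDIX A: PROOF OF LEMMA 1

We maintain a row set $X'$ with nested partitions, and let $s_S$ be the size of the largest cell of $\mathcal P_S$. Initially $X'=X$, $\mathcal P_{\{l\}}=\mathcal P_l$, and $\mathcal P_S=\{X\}$ for $|S|\ge2$. Put

$$\alpha=\gamma2^{-D},\qquad\mathcal E=|X'|\prod_Ss_S^{-\alpha},\qquad H=2^D+4^D\lceil\log n\rceil.$$

A *sweep* freezes the numbers $s_S$ and performs at most $H$ tasks, each deleting rows from a working copy of $X'$. If a task deletes more than $|X'|/(2H)$ rows, we restart from a subset of $X'$ on which $\mathcal E$ has at least doubled. Initially $\mathcal E\ge n^{-\gamma}|X|$, and always $\mathcal E\le|X'|$. Thus there are at most $\gamma\log_2n$ restarts. The last sweep leaves a set $X_0$ with $|X_0|\ge|X'|/2\ge n^{-\gamma}|X|/2$.

*The task for a type $S$.* Put $\Lambda=(4H)^{1/\alpha}$, and delete the cells of $\mathcal P_S$ that have fewer than $s_S/\Lambda$ rows of $X'$. If too many rows are deleted, restart from those rows. This multiplies $\mathcal E$ by at least $\Lambda^\alpha/(2H)=2$. Otherwise at most $\Lambda|X'|/s_S$ cells remain.

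*The task for types $T,T'$ and an integer $1\le t\le\lceil\log n\rceil$.* Put

$$S=T\cup T',\qquad h=n^{1/(2t)},\qquad\nu_t=8h^4(32Hh^4)^{1/\alpha}.$$

Let $M=E_TE_{T'}E_T$ on the working set, and let $e_i$ be a coordinate vector. Suppose that $\|M^te_i\|^2>\nu_t/s_S$ for some row $i$.

The norms $\|M^je_i\|$ decrease from 1 to a number above $n^{-1/2}$. Hence some $z=M^je_i$, $j<t$, satisfies $\|Mz\|\ge\|z\|/h$. This vector is nonnegative, is supported in one cell of $\mathcal P_S$, and has $\|z\|_1\le1$ and $\|z\|^2>\nu_t/s_S$.

Put $u=E_Tz$, $v=E_{T'}u$, and $w=\min(u,v)$. Then

$$\|z\|^2/h^2\le\|v\|^2\le\langle u,v\rangle=\langle w,\max(u,v)\rangle\le\sqrt2\,\|w\|\,\|z\|,$$

so $\|w\|^2\ge\|z\|^2/(2h^4)$. Define

$$I_\tau=\{u>\tau\}\cap\{v>\tau\},\qquad U_\tau=\{u>\tau\}\cup\{v>\tau\},\qquad\tau_0=\|z\|^2/(8h^4).$$

Since $\sum\min(w,\tau_0)^2\le\tau_0\|w\|_1\le\tau_0$,

$$\int_{\tau_0}^\infty2\tau|I_\tau|\,d\tau\ge\frac{\|z\|^2}{4h^4},\qquad\int_0^\infty2\tau|U_\tau|\,d\tau\le2\|z\|^2.$$

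Some $\tau\ge\tau_0$ therefore gives a nonempty $I_\tau$ with

$$|I_\tau|\ge|U_\tau|/(8h^4),\qquad|I_\tau|\le1/\tau_0\le8h^4s_S/\nu_t.$$

Record $I_\tau$, delete $U_\tau$, and repeat while such a row $i$ exists.

The vector $u$ is constant on cells of $\mathcal P_T$, and $v$ on cells of $\mathcal P_{T'}$. Hence no two recorded sets meet a common cell of either partition.

If too many rows are deleted, restart from the union of the recorded sets, which has at least $|X'|/(16Hh^4)$ rows. Refine the partition of every type contained in $S$ by these sets. Nestedness is preserved. No cell of $\mathcal P_{\{l\}}$ is split, because each $l\in S$ belongs to $T$ or $T'$. The number $s_S$ falls by a factor of at least $(32Hh^4)^{1/\alpha}$, so $\mathcal E$ doubles.

*Mixing.* Deleting rows only decreases the entries of $M^t$. On $X_0$ and all its subsets, every entry of $M^{2t}$ is therefore at most $\nu_t/s_S$, and entries between different cells of $\mathcal P_S$ vanish. For $\mu\in[0,1]$ we have $\mu\le\eta^2+\eta^{-4t}\mu^{2t}$. Thus, for $u\ge0$,

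$$|E_Tu|_{T'}^2=\langle u,Mu\rangle\le\eta^2\|u\|^2+\eta^{-4t}\nu_t\,|u|_S^2.$$

We may assume $\eta\le1/e$. With $t=\lceil\{\log n/\log(1/\eta)\}^{1/2}\rceil$, the factor $\eta^{-4t}\nu_t$ is slow. This proves (3.1). ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $\delta_1=\delta$ and $K_0=1$. For $m=1,\ldots,D$, define

$$K_m=2^{D+2}K_{m-1}/\delta_m,\qquad\eta_m=\delta_m/(2K_m),\qquad\delta_{m+1}=(\eta_m/F_m)^2,$$

where $F_m$ corresponds to $\eta_m$ in (3.1). All $K_m$ and $1/\delta_m$ are slow, and $\delta_m$ decreases.

Start from $Z=R$. Call $Q\in\mathcal P_T$ eligible if $Q\not\subset Z$ and $|Q\cap Z|>\delta_{|T|}s_T$. Repeatedly add an eligible cell with $|T|$ as large as possible. The final set is δ-closed, so it suffices to bound its size. Let $Z_T$ be the union of the added cells of type $T$, and let $v_T$ be $s_T$ times their number.

When a cell of type $T$ is added, the rows that it shares with $Z$ come from three sources: $R$, cells of types $T'\subsetneq T$, and cells of types incomparable with $T$.

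Fix an incomparable $T'$. Put $S=T\cup T'$ and $m=\max(|T|,|T'|)$, so that $|S|>m$. In each cell of $\mathP_S$, collect the cells of type $T'$ that were added before the last addition there of a cell of type $T$. Let $B$ be their union over all cells of $\mathcal P_S$.

At that last addition, the cell of $\mathcal P_S$ was neither eligible nor contained in $Z$. It therefore contains at most $\delta_{m+1}s_S$ rows of $B$. This gives $|1_B|_S^2\le\delta_{m+1}|B|$.

Added cells of type $T'$ have more than $\delta_ms_{T'}$ rows, so $1_B\le E_{T'}1_B/\delta_m$. By the Cauchy–Schwarz inequality and (3.1),

$$|Z_T\cap B|\le\frac{\sqrt{v_T}}{\delta_m}\,|E_{T'}1_B|_T\le\frac{2\eta_m}{\delta_m}\sqrt{v_T|B|}\le\frac{\sqrt{v_Tv_{T'}}}{K_m}.$$

Summing the eligibility inequalities for type $T$ yields

$$\delta_{|T|}v_T\le|R|+\sum_{T'\subsetneq T}v_{T'}+\sum_{T'\text{ incomparable}}\frac{\sqrt{v_Tv_{T'}}}{K_{\max(|T|,|T'|)}}.$$

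Choose $T$ to maximize $\xi=v_T/K_{|T|}$, and put $l=|T|$. Then

$$2^{D+2}K_{l-1}\xi\le|R|+2^DK_{l-1}\xi+2^D\xi.$$

Hence $\xi\le|R|$, and the final set has at most $(1+2^DK_D)|R|$ rows. ∎

## APPENDIX C: PROOF OF LEMMA 3

*Part 1.* We can write $x=\Psi^\top w$, with $w$ supported off $Z$ and $\|w\|\le\|x\|/(8\omega)$. Thus $x$ is supported on light columns. Its component along the singular values of $\Psi$ that are at most $\omega$ has norm at most $\|x\|/8$.

By (3.2), $\|\Psi x\|\le(\kappa/8+\beta)\|x\|\le\kappa\|x\|/4$. The component along singular values at least $\kappa$ therefore has norm at most $\|x\|/4$. The remaining component has norm at least $\|x\|/2$.

*Part 2.* Let $\Pi$ project on the light coordinates. Let $\Pi_+$ project on the right singular vectors with values at least $\kappa$. Define

$$x_0=\Pi x,\qquad x_{j+1}=\Pi\Pi_+x_j,\qquad x'=x_m,\qquad x''=(I-\Pi)\Big(x+\sum_{j<m}\Pi_+x_j\Big).$$

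We have $\|x_j\|\le\|x\|$ and $x-x'-x''=\sum_{j<m}(I-\Pi_+)x_j$. This gives the last two bounds.

The same identity at stage $j$ shows that $\|\Psi x_j\|_{Z^c}\le\|\Psi x\|_{Z^c}+m\omega\|x\|$. By (3.2),

$$\|x_{j+1}\|\le\kappa^{-1}\|\Psi x_j\|\le\kappa^{-1}\big(\|\Psi x\|_{Z^c}+m\omega\|x\|\big)+\tfrac12\|x_j\|.$$

Iterating and using $2^{-m}\le\omega$ gives the first bound. ∎

## APPENDIX D: PROOF OF LEMMA 4

We work in one cell of $\mathcal P_S$.

*Step 1: products that involve all of $S$ have few large singular values.* Let $O$ be a product of boundedly many matrices $E_T$ whose types have union $S$. For every slow $1/\eta$ there is a slow $F\ge1$ such that

$$\|Ou\|\le F|u|_S+\eta\|u\|\qquad(u\ge0).\tag{D.1}$$

To see this, bound the leftmost factor by $\|E_Tv\|\le|v|_T$, and absorb the other factors one at a time by (3.1). Choose each tolerance as $\eta$ divided by the number of factors and by the product of the preceding values of $F$.

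Take $q=\lceil(\log n/\log b)^{1/2}\rceil$ and $\eta=n^{-1/(2q)}$. Then $1/\eta$ is slow and $\eta\le1/2$. Each $O^je_i$ is nonnegative with $\ell_1$ norm at most one, so $|O^je_i|_S\le s_S^{-1/2}$. Iteration of (D.1) gives

$$\|O^qe_i\|\le2Fs_S^{-1/2}+n^{-1/2}\le3Fs_S^{-1/2}.$$

The same holds for $O^\top$. Hence $\operatorname{tr}O^{2q}\le9F^2$.

Now let $T_0\cup\cdots\cup T_m=S$, with $m\ge1$ bounded, and put

$$V=\Phi_{T_1}^\top L_{T_2}\cdots L_{T_m}\Phi_{T_0}.\tag{D.2}$$

By cyclicity of the trace and $|L_T|\le b^3E_T$,

$$\operatorname{tr}(V^\top V)^{2q}\le9F^2b^{12mq}.$$

For any constant $\eta_0>0$, the number of singular values of $V$ above $\eta_0$ is thus at most $9F^2b^{12mq}\eta_0^{-4q}$, which is slow.

*Step 2: inclusion–exclusion.* Put $\Psi=\Psi_S^-$ and $\tau=2^{-D-1}$. Choose a constant $t$ with $4^D(1-\tau\kappa^2)^t\le1/8$. For $S'\subset S$, define

$$W_{S'}=\Big(I-\tau\sum_{T\subset S',\ T\ne S}L_T\Big)^t.$$

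Fix $T_0\subsetneq S$, and expand

$$\sum_{T_0\subset S'\subset S}(-1)^{|S|-|S'|}W_{S'}\Phi_{T_0}\tag{D.3}$$

into products $L_{T_1}\cdots L_{T_m}\Phi_{T_0}$. Such a product occurs, with the same coefficient, in exactly those $W_{S'}\Phi_{T_0}$ for which $S'\supset T_0\cup\cdots\cup T_m$. It therefore cancels unless that union is $S$.

Thus (D.3) is a combination of boundedly many terms $\Phi_{T_1}V$, with bounded coefficients and with $V$ as in (D.2). By Step 1, each $V$ is a matrix of slow rank plus one of norm at most $\eta_0$.

For $S'\ne S$,

$$W_{S'}\Psi_{S'}=\Psi_{S'}(I-\tau\Psi_{S'}^\top\Psi_{S'})^t.$$

By the gap, this is $\Psi_{S'}$ times a matrix of norm at most $(1-\tau\kappa^2)^t$, plus an error of norm at most $\omega$.

Solve (D.3) for $W_S\Phi_{T_0}$ and assemble the blocks $T_0$. For a small enough constant $\eta_0$, we obtain

$$\Psi(I-\tau\Psi^\top\Psi)^t=\Psi(B+K)+\Delta,\qquad\|B\|\le\tfrac14,\quad\|\Delta\|\le4^D\omega,\tag{D.4}$$

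where $K$ has slow rank $\nu$.

*Step 3: counting.* Choose $\kappa'$ with $(1-\tau\kappa'^2)^t\ge3/4$. Let $\mathcal V$ be the span of the right singular vectors of $\Psi$ with values in $(4^{D+1}\omega,\kappa')$. If $\dim\mathcal V>\nu$, some unit vector $x\in\mathcal V$ has $Kx=0$.

Evaluate (D.4) at $x$. Apply the pseudoinverse of $\Psi$ followed by the projection on $\mathcal V$, a map of norm at most $1/(4^{D+1}\omega)$. This gives

$$\tfrac34\le\|(I-\tau\Psi^\top\Psi)^tx\|\le\tfrac14+\tfrac14,$$

a contradiction. ∎

## APPENDIX E: PROOF OF THEOREM 4

Apply Lemma 1, and scale the given columns as in the statement. Each resulting block has norm at most one and is flat.

We treat the types in order of increasing size. We maintain a common gap $(\omega,\kappa)$ for the types already treated, starting from $(n^{-a_0},1/2)$.

Let $S$ be the next type. If $|S|\ge2$, put $\Psi=\Psi_S^-$. If $S=\{l\}$, let $\Psi$ be the scaled block for $\mathcal P_l$. After changing $\omega$ and $\kappa$ by constant factors, $\Psi$ has at most $\nu$ singular values in $(\omega,\kappa)$ per cell, with $\nu$ slow. This follows from Lemma 4 in the first case and from the number of columns in the second. Let the columns of $\mathcal N$ be the corresponding right singular vectors, chosen cell by cell.

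*Step 1: removing rows of high leverage.* Let $\lambda$ range over the $O(\log n)$ powers of four in $[\omega^2,1]$. For a set $Z$, define

$$K_\lambda=\lambda(\lambda I+\Psi_Z^\top\Psi_Z)^{-1},\qquad H_Z=\big[\lambda^{-1/2}\Psi_ZK_\lambda\mathcal N\big]_\lambda.$$

The function

$$\phi(\mu)=\sum_\lambda\frac{\mu^2/\lambda}{(1+\mu^2/\lambda)^2}$$

is at most 4 everywhere and at least $2/9$ on $[8\omega,1]$. Hence $\|H_Z\|\le2$.

Choose $\delta$, with $1/\delta$ slow, so that $\beta\le\kappa/8$. Let $Z$ be the δ-closure of a set of seed rows, initially empty. While some row of $H_Z$ has squared norm above $\Gamma_1/s_S$, make it a seed and update $Z$.

In each cell, the potential $\sum_\lambda\operatorname{tr}(\mathcal N^\top K_\lambda\mathcal N)$ lies in $[0,C\nu\log n]$ and increases with $Z$. By the Sherman–Morrison formula, deleting a row $\psi^\top$ of $\Psi_Z$ increases $K_\lambda$ by at least $\lambda^{-1}K_\lambda\psi\psi^\top K_\lambda$. Each seed therefore raises the potential of its cell by at least $\Gamma_1/s_S$.

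By the bound on the number of cells in Lemma 1, there are at most $\Gamma|X_0|/\Gamma_1$ seeds. By Lemma 2, a large enough slow $\Gamma_1$ ensures that $|Z|\le2^{-D-2}|X_0|$.

Delete $Z$. Let $U$ contain the left singular vectors of $\Psi_Z$ with values in $[8\omega,\kappa/8]$, chosen cell by cell. By Lemma 3, part 1, there are at most $\nu$ per cell. That result also applies to each vector $K_\lambda\Psi_Z^\top Uh$, and it gives

$$\|H_Z^\top Uh\|^2\ge\tfrac14\cdot\tfrac29\,\|h\|^2\ge\|h\|^2/25.\tag{E.1}$$

*Step 2: making the new columns flat.* Choose $\delta_2$, with $1/\delta_2$ slow, so that

$$\delta_2\Gamma_1\le1/100,\qquad\beta_*:=(2^{D+2}\beta_2)^{1/2}\le\kappa/400,$$

where $\beta_2$ is the bound (3.2) for $\delta_2$. Among the remaining rows, let $Z_2$ be the $\delta_2$-closure of those whose squared norm in $U$ exceeds $\Gamma_2/s_S$. There are at most $\nu s_S/\Gamma_2$ such rows per cell. A large enough slow $\Gamma_2$ therefore gives $|Z_2|\le2^{-D-2}|X_0|$.

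Delete $Z_2$, and append the restricted columns of $U$ to the dictionary with type $S$. They are flat.

Heavy cells of $\mathcal P_S$ have disappeared. In a light cell, the rows of $H_Z$ in $Z_2$ form a matrix of norm at most $1/10$. With (E.1) and $\|H_Z\|\le2$, this yields

$$\|Uh\|_{Z_2^c}\ge\|h\|/20.\tag{E.2}$$

*Step 3: the gap.* Work in a light cell. Let $(x,h)$ be a unit right singular vector of $[\Psi_Z,U]$ restricted to $Z_2^c$, with value $\mu>0$. Then $x=\Psi_Z^\top w$ and $h=U^\top w$, for some $w$ supported off $Z_2$ with $\|w\|=1/\mu$. In particular, $x$ is supported on columns that are light for $Z_2$.

Let $\Sigma$ be the diagonal matrix of the singular values associated with $U$. Then $\langle\Psi_Zx,Uh\rangle=h^\top\Sigma^2h\ge0$. The vector $g=\Psi_Zx+Uh$ has $\|g\|_{Z_2^c}=\mu$ and $\|g\|\le2^{D+2}$. Hence

$$\|\Psi_Zx\|^2\le\langle\Psi_Zx,g\rangle\le\mu\|\Psi_Zx\|+\beta_*^2,$$

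so $\|\Psi_Zx\|\le\mu+\beta_*$. By (E.2), $\|h\|\le40(\mu+\beta_*)$.

Split $x$ according to the singular values of $\Psi_Z$:

- The part below $8\omega$ has norm at most $8\omega/\mu$.
- The part in $[8\omega,\kappa/8]$ has norm $\|\Sigma h\|\le\|h\|$.
- The part above $\kappa/8$ has norm at most $8(\mu+\beta_*)/\kappa$.

Therefore

$$1\le\|x\|+\|h\|\le8\omega/\mu+88(\mu+\beta_*)/\kappa.$$

This is impossible for $\mu\in(16\omega,\kappa/400)$.

Two applications of Lemma 3, part 1, show that the earlier types retain the gap $(64\omega,\kappa/64)$. We continue with $(64\omega,\kappa/400)$. There are fewer than $2^D$ types, so at most half of $X_0$ is deleted, and $\omega$ and $\kappa$ change by constant factors in all. ∎

## APPENDIX F: PROOF OF THEOREM 5

Apply Theorem 4 with exponents $\gamma/2$ and $a_0=2a+8$. Remove the resulting layer, and repeat with the original system on the remaining rows. This ends after $O(n^{\gamma/2}\log n)$ layers. Their dictionaries, extended by zero, form $\Phi$.

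Scale so that $\rho=1$. If $\|y\|\le1$, output zero. Otherwise it suffices to obtain, on each layer, at most $\Gamma k$ coefficients, of norm at most $\Gamma\|y\|$, with error at most $\Gamma$. Here $\|y\|$ is the norm over all rows.

All vectors below have norm at most $n^{a+3}$. The terms involving $\omega$ in Lemma 3, part 2, are therefore at most $n^{-a-4}$.

Fix a layer. Write $s_j=s_{\{j\}}$, and number the partitions so that $s_1\ge\cdots\ge s_D$. Put $s_{D+1}=0$ and $\Psi_j=\Psi_{\{1,\ldots,j\}}$. We construct $x^{(j)}$ such that

$$\|x^{(j)}\|_0\le\Gamma k,\qquad\|x^{(j)}\|\le\Gamma\|y\|,$$

and such that $y_j=y-\Psi_jx^{(j)}$ has norm at most $\Gamma$ outside some set of at most $\Gamma ks_{j+1}$ rows. For $j=0$ this holds with $y_0=y$, because $A\theta$ has at most $ks_1$ nonzero entries on the layer. The case $j=D$ is the required conclusion.

For the step from $j-1$ to $j$, write $\Psi=\Psi_j$ and $z=y_{j-1}$. Then

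$$z=\Psi x^*+e+\xi,\qquad\|\xi\|\le1.$$

Here $e$ is the part of $A\theta$ from partitions $j+1,\ldots,D$. It is supported on an unknown set $R$ with $|R|\le ks_{j+1}$.

Choose $\delta_*$, with $1/\delta_*$ slow, so that (3.2) holds with $\beta\le\kappa/200$. Put $m_0=\lceil(a+3)\log_2n\rceil$ and $\delta=\delta_*/(m_0+1)$. Every set to which we apply Lemma 3 is a union of at most $m_0+1$ δ-closed sets, and so is $\delta_*$-closed. Heavy and light refer to $\delta_*$.

*Step 1: trimming.* Lemma 2 gives a known bound $K\le\Gamma ks_{j+1}$ on $|\operatorname{cl}_\delta(R)|$. Start with $Z=\emptyset$. Let $\hat x$ minimize $\|z-\Psi x\|_{Z^c}$ subject to $\|x\|\le4\|z\|/\kappa+1$. Add to $Z$ the δ-closure of the $K$ rows outside $Z$ with the largest absolute residuals, and refit. Do this $m_0$ times.

The constraint costs almost nothing. For every $x$ with $\|x\|\le n^{a+3}$,

$$\|z-\Psi\hat x\|_{Z^c}^2\le\|z-\Psi x\|_{Z^c}^2+1.\tag{F.1}$$

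Indeed, if $\|z-\Psi x\|_{Z^c}>\|z\|$, compare $\hat x$ with zero. Otherwise $\|\Psi x\|_{Z^c}\le2\|z\|$. Lemma 3, part 2, then gives a feasible $x'$ whose fit off $Z$ is within $n^{-a-4}$ of that of $x$.

Consider one round. Put

$$v=z-\Psi\hat x,\qquad Z'=Z\cup\operatorname{cl}_\delta(R),\qquad p=\|v\|_{Z'^c},\qquad q=\|v\|_{Z'\setminus Z}.$$

Off $Z'$ we have $v=\Psi(x^*-\hat x)+\xi$. Apply Lemma 3, part 2, to $x^*-\hat x$ and $Z'$. It gives a light $x'$ with

$$\|x'\|\le2(p+2)/\kappa,\qquad\|v-\Psi x'\|_{Z'^c}\le2.$$

By (3.2), $\|\Psi x'\|_{Z'}\le(p+2)/100$. Using $\hat x+x'$ in (F.1),

$$p^2+q^2\le5+\{q+(p+2)/100\}^2.$$

This implies $p\le\max(4,q/2)$.

Because $|Z'\setminus Z|\le K$, removing the $K$ largest residuals leaves norm at most $p$. Each round thus halves the residual norm or reduces it to at most 4. At the end,

$$|Z|\le\Gamma ks_{j+1},\qquad\|z-\Psi\hat x\|_{Z^c}\le4.\tag{F.2}$$

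*Step 2: sparsifying.* By the induction hypothesis, $z$ has norm at most $\Gamma$ outside the set $B$ of its $\Gamma ks_j$ largest absolute entries. Put $Z''=Z\cup\operatorname{cl}_\delta(B)$. Then $|Z''|\le\Gamma ks_j$, and (F.2) gives $\|\Psi\hat x\|_{Z''^c}\le\Gamma$.

Apply Lemma 3, part 2, to $\hat x$ and $Z''$. It produces $x''$ on heavy columns, with $\|x''\|\le\Gamma\|y\|$ and with $\|\Psi(\hat x-x'')\|\le\Gamma$ over the whole layer.

A type $T\subset\{1,\ldots,j\}$ has $s_T\ge s_j$. It therefore has at most $|Z''|/(\delta_*s_T)\le\Gamma k$ heavy cells. Thus $\|x''\|_0\le\Gamma k$.

Put $x^{(j)}=x^{(j-1)}+x''$. By (F.2), $\|y_j\|_{Z^c}\le\Gamma$. This completes the induction. ∎

## APPENDIX G: PROOF OF THEOREM 1

Pass to the $(D,1)$-system of Section 3.1, increasing $a$ by one if necessary. Fix $\theta$ with $\|\theta\|\le n^a\sigma$. Put $g=A\theta$ and $u=\|f-g\|$.

For every candidate $h$, the selection rule gives

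$$\|\hat f-f\|^2\le\|h-f\|^2+2\xi\|\hat f-h\|.$$

Here $\xi$ is the largest absolute inner product of $Y''-f$ with a normalized difference of two candidates. By the triangle inequality,

$$\|\hat f-f\|\le\|h-f\|+2\xi.\tag{G.1}$$

There are $O(\log^2n)$ candidates, and they are independent of $Y''$. Hence $\mathbb E\xi^2\le C\sigma^2\log n$.

If $u>\sigma\sqrt{2n}$ or $\|\theta\|_0>n$, the candidate $Y'$ proves the required bound. Otherwise the grid contains $k$ and $\rho$ with

$$\|\theta\|_0\le k\le2(1+\|\theta\|_0),\qquad\max(u,\sigma\sqrt k)\le\rho\le2(u+\sigma\sqrt k).$$

Let $\Omega$ be the event $\|\Phi'^\top(Y'-f)\|_\infty\le P\sigma/8$. The matrix $\Phi'$ has at most $n^2$ columns, so $\Pr(\Omega^c)\le n^{-2}$.

On $\Omega$, we show by induction that $\|g-g_m\|\le R_m$, and that $g_m$ has a representation in $\Phi$ with at most $Pk$ coefficients, of norm at most $n^{a+9}\sigma$. This is clear for $m=0$. Note that $\rho\le R_m\le n^{a+8}\rho$ for all $m$.

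The vector $g-g_m$ uses at most $2Pk$ columns of $[A,\Phi]$. Theorem 5, with tolerance $\sigma$, gives $x$ such that

$$\|x\|_0\le2P^2k,\qquad\|x\|\le PR_m,\qquad\|g-g_m-\Phi'x\|\le P\sigma.$$

Thus $\|x\|_1\le2P^2\sqrt k\,R_m$, and $h=g_m+\Phi'x$ is feasible in the projection. From $\|Y'-\tilde g_m\|\le\|Y'-h\|$ we get

$$\|\tilde g_m-f\|^2\le(u+P\sigma)^2+P^3\sigma\sqrt k\,R_m.\tag{G.2}$$

It follows that $\|\tilde g_m-g\|\le P^2\sqrt{\rho R_m}$. The hypothesis of Theorem 5 therefore holds in the compression step. Its conclusion gives the required sparsity and coefficient bounds, and

$$\|g_{m+1}-g\|\le(P+1)P^2\sqrt{\rho R_m}\le R_{m+1}.$$

This completes the induction.

The ratio $R_m/(P^8\rho)$ is replaced by its square root at each step. At the last step it is at most 2, and (G.2) becomes

$$\|\tilde g_m-f\|\le u+4P^{11}\sigma\sqrt k.$$

Use this candidate in (G.1) on $\Omega$, and use $Y'$ on $\Omega^c$. By the Cauchy–Schwarz inequality, $\mathbb E\{\|Y'-f\|^21_{\Omega^c}\}\le C\sigma^2$. Minkowski's inequality gives (2.1) with $11\gamma$ in place of $\gamma$. Since $\gamma$ is arbitrary, the theorem follows. ∎

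## APPENDIX H: PROOFS OF THEOREMS 2 AND 3 AND COROLLARY 1

*Theorem 2.* Put $m=\lceil(\gamma/d)\log_2n\rceil$. Keep the scaling functions at levels $0,m,2m,\ldots,m\lceil J/m\rceil$. There are boundedly many such levels.

A wavelet of level $j<J$ lies in the scaling space at the first of these levels above $j$. By compact support, it is a combination of at most $C2^m$ scaling functions there, with a coefficient vector of norm one. The constant function is the scaling function of level zero.

Let $A'$ contain the values of all tensor products of the retained scaling functions, divided by a fixed power of $n$ so that its entries lie in $[-1,1]$. Each row of $A'$ has boundedly many nonzero entries. Every $A\theta$ equals some $A'\theta'$ with

$$\|\theta'\|_0\le Cn^\gamma\|\theta\|_0,\qquad\|\theta'\|\le n^C\|\theta\|.$$

Apply Theorem 1 to $A'$, with exponents $a+C$ and $\gamma/2$. ∎

*Theorem 3.* Let $\Delta$ be the largest number of nonzero entries in a row of $A$. It is at most $D$ in the first setting and $C(J+1)^d$ in the second. The Cauchy–Schwarz inequality in each row gives

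$$\|Av\|^2\le\Delta\sum_jv_j^2\|A_j\|^2.\tag{H.1}$$

Use (2.1) with exponent $\gamma/4$, keeping the coordinates with $|\theta_j|\|A_j\|>\sigma$. By (H.1), the risk is at most $C(\Delta+n^{\gamma/2})\{\sigma^2+\mathcal R(\theta)\}$. This proves (2.2).

For the lower bound, fix $\theta\in\Theta$. Put $\tau_j=\min(|\theta_j|,\sigma/\|A_j\|)$ and $B=A\operatorname{diag}(\tau)$. By (H.1), $\|B\|^2\le\Delta\sigma^2$.

Take the prior with coordinates $\tau_jv_j$, where the $v_j$ are independent with density $\cos^2(\pi v/2)$ on $[-1,1]$. It is supported in $\Theta$, and each $v_j$ has Fisher information $\pi^2$. The multivariate van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for a linear functional $w^\top v$ below by $w^\top(\pi^2I+B^\top B/\sigma^2)^{-1}w$. Summing over the rows of $B$,

$$\inf_{\tilde f}\sup_{\theta'\in\Theta}\mathbb E\|\tilde f-A\theta'\|^2\ge\frac{\operatorname{tr}BB^\top}{\pi^2+\Delta}=\frac{\mathcal R(\theta)}{\pi^2+\Delta}.$$

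Combining the two bounds gives (2.3). ∎

*Corollary 1.* The terms at level $\mathbf j$ sum to a function of supremum norm at most $C2^{-|\mathbf j|(r-1/p)}$. The omitted levels therefore contribute a vector of bounded Euclidean norm. The vector of all coefficients also has bounded norm.

A retained level has at most $CM$ coefficients, where $M=2^{|\mathbf j|}$. Its squared column norms sum to at most $CnM$. Put $k=\lceil n^{1/(2r+1)}\rceil$.

If $M\le k$, keep all coefficients of the level. Otherwise keep the $k$ largest. The others are at most $C_0k^{-1/p}M^{-(r+1/2-1/p)}$ in absolute value. Their contribution to the sum in (H.1) is at most

$$Cnk^{-2/p}M^{-2(r-1/p)}\le Cnk^{-2r}\le Ck.$$

There are $O(\log^dn)$ retained levels, and $\Delta=O(\log^dn)$. Substitution in (2.1) proves the result. ∎
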